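\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{An Exact Taylor Adjustment for Langevin Monte Carlo and Decentralized Bayesian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bias of a Langevin algorithm is usually removed by a Metropolis test, which evaluates the posterior at the proposed point. To avoid this evaluation on a network, Kungurtsev, Cobb, Javidi and Jalaian approximated the test by a Taylor expansion and left convergence open. We show that a Taylor adjustment can be exact. We construct an explicit Langevin step that uses one gradient and one Hessian-vector product at the current point, uses no function values, and always moves. It leaves $\pi\propto e^{-U}$ exactly invariant, and is ergodic, for every potential with bounded Hessian, convex or not. A version with longer steps has exponentially small bias. For strongly convex potentials with condition number $\kappa$ in dimension $d$, it reaches accuracy $\delta$ from a cold start in $\kappa\sqrt d$ steps, up to logarithmic factors in $1/\delta$ and the other parameters. Both step lengths are optimal among Taylor rules of any fixed order, the first up to a constant and the second up to logarithms. The adjustment remains exact with minibatch gradients. Combined with gradient tracking, it gives a decentralized chain that converges to the posterior itself.
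\end{abstract}

\section{Introduction}

Bayesian learning describes uncertainty about a parameter $\omega\in\R^d$ by a posterior distribution, which is usually accessible only through sampling. When the data are divided among $m$ agents, the posterior is
\begin{equation}\label{eq:post}
\pi(\omega)\propto e^{-U(\omega)},\qquad U=\sum_{i=1}^m U_i,
\end{equation}
and only agent $i$ knows $U_i$. The Langevin diffusion preserves $\pi$, but its Euler discretization does not. The Metropolis-adjusted Langevin algorithm (MALA) repairs this by evaluating $U$ at each proposal and rejecting some of them~\cite{rt}. Decentralized Langevin methods generally omit the test, and either shrink the step size or tolerate a bias~\cite{gghz,pbgg}.

Kungurtsev, Cobb, Javidi and Jalaian~\cite{kcjj} suggested replacing the test by a second-order expansion at the current point. Their agents share the gradient and the scalar $\aleph=p^T\nabla^2U(\omega)p$, where $p$ is the momentum. They bound the distance to the centralized chain by a quantity that grows exponentially with the number of iterations, and ask whether ergodicity and convergence can be established. Their rule does not preserve $\pi$, even for one agent and a Gaussian target (Section~\ref{s:gauss}). This leaves a more basic question. \emph{Can derivatives at the current point do the work of the Metropolis test?}

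Earlier results suggest that they can only reduce the bias. For strongly convex $U$, the unadjusted algorithm needs about $\kappa\sqrt d/\delta$ steps to reach Wasserstein accuracy $\delta$~\cite{pw}. Modified equations raise the order of the bias to any fixed power of the step, using more derivatives for each additional order~\cite{avz}. MALA has no bias. It needs about $\kappa\sqrt d$ steps from a warm start~\cite{clac,wsc}, but about $\kappa d$ from some exponentially warm starts~\cite{lst}. High accuracy from a cold start is obtained by methods with several stages or inner loops~\cite{fyc,ac}, which can be run with gradients or stochastic gradients alone~\cite{ccdr1,ccdr2}. More elaborate methods achieve smaller powers of $d$~\cite{cclz,oai}. All of these high-accuracy methods consult the potential away from the current state.

In this paper we answer the question affirmatively and determine how long the steps of such a rule can be.
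\begin{itemize}
\item One gradient and one Hessian-vector product suffice for exact invariance and ergodicity. No convexity, growth condition or third derivative is needed (Theorem~\ref{th:exact}).
\item With longer steps, the method attains the warm-start rate of MALA under a Poincar\'e inequality. For strongly convex potentials it attains that rate from a cold start (Theorem~\ref{th:rate}).
\item No Taylor rule of any fixed order can take substantially longer steps, in either regime (Theorem~\ref{th:lower}).
\item Exactness survives subsampling (Theorem~\ref{th:batch}), and the decentralized chain converges to $\pi$ (Theorem~\ref{th:net}). This settles the question of~\cite{kcjj} for the corrected rule.
\end{itemize}

The construction rests on one identity. The derivative of the law of an Euler step with respect to its length is a quadratic reweighting of the momentum, with no remainder. If the length is random, a single such reweighting cancels the entire error. Random steps and Gaussian integration by parts also underlie unbiased simulation of diffusions~\cite{bk,htt}, where they produce estimators with signed weights. Here stationarity allows a further integration by parts, after which the weight can be made a probability density. Piecewise deterministic samplers~\cite{bfr,mrz} also obtain exactness from random times, including under subsampling. They carry a velocity, and their event rate grows with the gradient, whereas the law of our step does not depend on the gradient.

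\subsection{Background and Preliminaries}

We write $\gamma$ for the standard Gaussian measure, $\TV$ for total variation distance, and $c,C$ for positive universal constants. Matrix norms are operator norms. The following is assumed throughout.

\begin{assumption}\label{as}
$U\in C^2(\R^d)$, $e^{-U}$ is integrable, and $\|\nabla^2U\|\le L$ everywhere.
\end{assumption}

A \emph{rule} assigns a Markov kernel $K^U$ on $\R^d$ to each potential. It is \emph{local} if $K^U(\omega,\cdot)=K^{U'}(\omega,\cdot)$ whenever $U=U'$ near $\omega$. It has \emph{order $k$} if $K^U(\omega,\cdot)$ is a measurable function of $\omega,U(\omega),\dots,\nabla^kU(\omega)$. Rules may depend on $d$ and $L$. The unadjusted algorithm has order one, the single-agent rule of~\cite{kcjj} has order two, and MALA is not local.

The network is described by a symmetric doubly stochastic matrix $W$ with $\beta=\|W-\mathbf 1\mathbf 1^T/m\|<1$. One multiplication by $W$ is one communication round.

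\section{Langevin Monte Carlo with an Exact Taylor Adjustment}

\subsection{The Adjustment}

For $0<h<2/L$, define
\[
v(h)=h(2-Lh),\qquad M_\omega=\tfrac12\big(I-\nabla^2U(\omega)/L\big),\qquad Q_\omega(p)=p^TM_\omega p-\tr M_\omega .
\]
Then $0\preceq M_\omega\preceq I$ and $\int Q_\omega\,d\gamma=0$. Let $X\sim\pi$ and $p\sim\gamma$ be independent, and set $Y_h=X-h\nabla U(X)+\sqrt{v(h)}\,p$. We shall prove that
\[
\frac{d}{dh}\,\E f(Y_h)=-\frac{2L}{2-Lh}\,\E\big[f(Y_h)\,Q_X(p)\big].
\]
Integrating by parts against $(1-Lh/2)^n$ gives
\begin{equation}\label{eq:key}
\pi(f)=\E\Big[f(Y_h)\Big(1+\frac2n\,Q_X(p)\Big)\Big]\qquad\text{when } Lh/2\sim\mathrm{Beta}(1,n).
\end{equation}
It remains to draw the momentum with density $1+2Q_\omega/n$ relative to $\gamma$. This can be done exactly for $n\ge4d$, and with exponentially small error for $n\gg\sqrt d$. We always take $n\ge\min(4d,7\sqrt d)$.

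\paragraph{Algorithm 1 (one step from $\omega$).}
\begin{enumerate}
\item Choose the momentum $p$ as follows.
\begin{enumerate}
\item[(A)] If $n\ge4d$, draw a uniform unit vector $\theta$ and compute $\aleph=\theta^T\nabla^2U(\omega)\theta$. With probability $\frac dn(1-\aleph/L)$, set $p=\rho\theta$, where $\rho\ge0$ and $\rho^2\sim\chi^2_{d+2}$. Otherwise draw a fresh $p\sim\gamma$.
\item[(B)] If $n<4d$, draw $p_1,p_2\sim\gamma$ and compute $D=(p_1-p_2)^TM_\omega(p_1+p_2)$. Set $p=p_1$ with probability $\frac12+\mathrm{clip}(D/n)$, and $p=p_2$ otherwise. Here clip is the projection onto $[-\frac14,\frac14]$.
\end{enumerate}
\item Independently draw $h$ with $Lh/2\sim\mathrm{Beta}(1,n)$.
\item Move to $\omega-h\nabla U(\omega)+\sqrt{h(2-Lh)}\,p$.
\end{enumerate}
We denote this kernel by $K_n$. The law of the step is the same at every iteration, with mean $2/(L(n+1))$.

\subsection{Minibatch Gradients}\label{s:batch}

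Suppose that $U$ is the average of $V_1,\dots,V_N\in C^2$, and that for some $\sigma>0$ and all $j,j'$,
\begin{equation}\label{eq:batch}
\|\nabla^2V_j\|\le L,\qquad |\nabla V_j-\nabla V_{j'}|\le\sigma .
\end{equation}
An index may stand for a minibatch or an agent. In this setting let $v$ solve
\begin{equation}\label{eq:ode}
v'(h)=2-2Lh-\sigma\sqrt{v(h)/d},\qquad v(0)=0,
\end{equation}
up to its first positive zero $h_0\le2/L$. With $n=4d$, put
\begin{equation}\label{eq:haz}
\lambda_1(h)=nLh/v(h),\qquad \lambda_2(h)=\sigma\sqrt{d/v(h)} .
\end{equation}

\paragraph{Algorithm 2 (one step from $\omega$).}
Draw independent uniform indices $j,j'$. Run two independent clocks with hazard rates $\lambda_1,\lambda_2$, and let $h$ be the time at which the first one rings.
\begin{itemize}
\item If it is clock 1, draw $p$ by rule (A) with $V_j$ in place of $U$.
\item If it is clock 2, draw $q$ with density $(d+|q|^2)/(2d)$ relative to $\gamma$. Set $p=q$ with probability
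\[
\frac12+\frac{\sqrt d\,\langle q,\nabla V_j(\omega)-\nabla V_{j'}(\omega)\rangle}{\sigma\,(d+|q|^2)},
\]
and $p=-q$ otherwise.
\end{itemize}
Move to $\omega-h\nabla V_j(\omega)+\sqrt{v(h)}\,p$. A gradient-dependent choice of sign is also used in the Barker proposal~\cite{lz}.

\subsection{The Decentralized Algorithm}

As in~\cite{kcjj}, we use gradient tracking~\cite{ds} and an increasing number of mixing rounds~\cite{bbkw}. Logarithmic growth is enough: we take $k_t=\lceil2\log(t+2)/(1-\beta)\rceil$. The agents share a random seed.

\paragraph{Algorithm 3 (iteration $t\ge0$).}
All agents draw the same independent variables $h,\theta,\rho$ as in Algorithm 1 with $n=4d$, together with $\xi\sim\gamma$ and $u$ uniform on $[0,1]$. Agent $i$ computes $G_i^t=m\nabla U_i(\omega_i^t)$ and $H_i^t=m\,\theta^T\nabla^2U_i(\omega_i^t)\theta$. In stacked notation, with $g^{-1}=G^{-1}=0$,
\begin{align*}
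g^t&=W^{k_t}(g^{t-1}+G^t-G^{t-1}),\qquad \aleph^t=W^{k_t}H^t,\\
p_i^t&=\begin{cases}\rho\theta&\text{if }u\le\frac14(1-\aleph_i^t/L),\\ \xi&\text{otherwise,}\end{cases}\\
\omega^{t+1}&=W^{k_t}\big(\omega^t-hg^t+\sqrt{h(2-Lh)}\,p^t\big).
\end{align*}

\section{Convergence Analysis}

All proofs are in the appendix. We begin with the main result.

\begin{theorem}\label{th:exact}
If $n\ge4d$, then $\pi K_n=\pi$. From every starting point, the chain converges to $\pi$ in total variation, and the empirical average of every $f\in L^1(\pi)$ converges almost surely to $\pi(f)$.
\end{theorem}

Next we give rates. Set $\eta_n=0$ for $n\ge4d$, and $\eta_n=e^{-n^2/(256d)}$ otherwise.

\begin{theorem}\label{th:rate}
We have $\TV(\pi K_n,\pi)\le\eta_n$. Moreover:
\begin{enumerate}
\item[(a)] Suppose $\pi$ satisfies the Poincar\'e inequality $\Var_\pi f\le(\kappa/L)\int|\nabla f|^2d\pi$, with $\kappa\ge1$. For every initial law $\mu$,
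\[
\TV(\mu K_n^t,\pi)\le\sqrt{\chi^2(\mu\|\pi)\big(e^{-t/(100n\kappa)}+t\eta_n\big)}+t\eta_n .
\]
If $n\ge4d$, then also $\Var_\pi(K_nf)\le(1-\frac1{100n\kappa})\Var_\pi f$ for all $f\in L^2(\pi)$.
\item[(b)] Suppose $\nabla^2U\succeq(L/\kappa)I$, let $\omega_*$ minimize $U$, and let $n\ge C\sqrt d$. For every $\omega$,
\[
\TV(K_n^t(\omega,\cdot),\pi)\le C\big(n(\kappa d+L|\omega-\omega_*|^2)\big)^{1/4}e^{-ct/(n\kappa)}+t\eta_n .
\]
\end{enumerate}
\end{theorem}

To reach accuracy $\delta\in(0,1)$, let $B=\chi^2(\mu\|\pi)$ in case (a) and $B=L|\omega-\omega_*|^2$ in case (b). Put $\Lambda=\log(2\kappa d(1+B)/\delta)$. For a large enough $C$, the choices $n=C\sqrt{d\Lambda}$ and $t=\lceil Cn\kappa\Lambda\rceil$ make either bound at most $\delta$. Thus
\[
O\big(\kappa\sqrt d\,\Lambda^{3/2}\big)
\]
steps suffice. In case (b) the starting point enters only through a logarithm, which is impossible for MALA~\cite{lst}.

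The mean squared jump of $K_n$ from $\pi$ has order $d/(nL)$. This is $1/L$ for the exact kernel $K_{4d}$, and $\sqrt{d/\log d}/L$ when $\eta_n=1/d$. Higher derivatives cannot substantially improve either figure.

\begin{theorem}\label{th:lower}
For a given rule and potential, let $X\sim\pi$ and $X'\sim K^U(X,\cdot)$.
\begin{enumerate}
\item[(a)] Suppose a local rule preserves $\pi$ for every smooth $U$ satisfying Assumption~\ref{as}. Then for every such $U$ with $\|\nabla^2U\|\le L/2$,
\[
\Pb(|X'-X|>r)\le e^{-cLr^2}\qquad\text{for all }r>0 .
\]
For $U=L|\omega|^2/(2\kappa)$ with $\kappa\ge2$, the norm of $K^U$ on mean-zero functions in $L^2(\pi)$ is at least $1-C/(\kappa d)$.
\item[(b)] Let $d\ge C$. Suppose a rule of order $k$ satisfies $\TV(\pi K^U,\pi)\le1/d$ for every smooth $U$ with $\frac12I\preceq\nabla^2U\preceq\frac32I$. Then for some such $U$,
\[
\Pb\big(|X'-X|^2\ge C(k+1)\sqrt d\,\log^2d\big)\le20/d .
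\]
\end{enumerate}
\end{theorem}

In particular, the one-step contraction of $K_{4d}$ in Theorem~\ref{th:rate}(a) is optimal among exact local rules, up to a constant. We turn to subsampled and distributed data.

\begin{theorem}\label{th:batch}
Under~\eqref{eq:batch}, the conclusions of Theorem~\ref{th:exact} hold for Algorithm 2. Its mean step is at least $c/(d(L+\sigma^2))$.
\end{theorem}

\begin{theorem}\label{th:net}
Suppose each $\nabla^2U_i$ is bounded and Lipschitz. Run Algorithm 3 from any deterministic initial points, and let $\bar\omega^t=\frac1m\sum_i\omega_i^t$. There is $A<\infty$, depending on the problem and the initial points, with the following property. For every $s\ge1$, the law of the whole trajectory $(\bar\omega^t)_{t\ge s}$ is within $A/\sqrt s$ in total variation of that of the chain $K_{4d}$ started from $\bar\omega^s$.

The law of $\bar\omega^t$ converges to $\pi$ in total variation. Almost surely $\omega_i^t-\bar\omega^t\to0$ for every $i$. For every bounded Lipschitz $f$, almost surely $\frac1t\sum_{s<t}f(\omega_i^s)\to\pi(f)$.
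\end{theorem}

\section{Examples}

\subsection{Gaussian Targets}\label{s:gauss}

Take one agent and $U=\omega^2/2$. The rule of~\cite{kcjj} proposes $(1-\epsilon^2)\omega+\epsilon p$ and accepts with probability $e^{-\epsilon^2(p^2+\omega^2)/2}$. Starting from $\pi$, one step changes the second moment by
\[
-\epsilon^2(1-\epsilon^2)/(1+\epsilon^2)^2 .
\]
Hence $\pi$ is not invariant for any $\epsilon\in(0,1)$.

For Algorithm 1 with $n\ge4d$ and $U=\frac12\omega^TH\omega$, the cancellation can be checked directly. We have $\E pp^T=I+\frac2n(I-H/L)$ and
\[
\E h=\frac{2}{L(n+1)},\quad \E h^2=\frac{8}{L^2(n+1)(n+2)},\quad \E v(h)=\frac{4n}{L(n+1)(n+2)} .
\]
The covariance after one step from $\pi$ is therefore
\[
H^{-1}-2(\E h)I+(\E h^2)H+(\E v)\,\E pp^T=H^{-1}.
\]

\subsection{Logistic Regression}

Let $U=\frac\alpha2|\omega|^2+\sum_{j=1}^N\log(1+e^{-y_j\langle x_j,\omega\rangle})$, with $\alpha>0$ and $y_j=\pm1$. Theorem~\ref{th:rate}(b) applies with $L=\alpha+\frac14\|\sum_jx_jx_j^T\|$ and $\kappa=L/\alpha$. Theorem~\ref{th:batch} applies with $L=\alpha+\frac N4\max_j|x_j|^2$ and $\sigma=2N\max_j|x_j|$. It gives an exactly invariant Langevin chain that reads at most two observations per step.

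\subsection{Bayesian Neural Networks}

Consider a classifier with one hidden layer of $\tanh$ units, fixed output weights, cross-entropy loss and a Gaussian prior. Its potential is nonconvex in general and has bounded second and third derivatives. Theorem~\ref{th:net} applies however the classes are divided among the agents. Each agent's running average of predicted class probabilities converges to the posterior predictive probability for the full data set.

\section{Perspectives and Conclusion}

The quadratic term that~\cite{kcjj} used to approximate the Metropolis test contains enough information to remove the discretization bias altogether. It must be used to select the momentum, and the step must be random.

The results have limits. They require a known global bound on the Hessian. The network version uses a common seed and a slowly growing number of rounds. Theorem~\ref{th:lower} bounds step lengths and one-step contraction, which need not determine the mixing time of a nonreversible rule. We also do not improve the query complexity of methods that may evaluate $U$ at many points per move~\cite{cclz,oai}. It would be interesting to find an analogue of~\eqref{eq:key} for Hamiltonian trajectories with many leapfrog steps.

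\appendix

\section{Proofs of Theoretical Results}

\subsection{Exact Invariance: Theorems~\ref{th:exact} and~\ref{th:batch}}

Assumption~\ref{as} gives
\[
e^{-U(x+z)}\ge e^{-U(x)-\langle\nabla U(x),z\rangle-L|z|^2/2}.
\]
Integrating in $z$ shows that $U$ is bounded below. Integrating in $x$ gives $\E_\pi e^{-\langle\nabla U,z\rangle}\le e^{L|z|^2/2}$, so $\nabla U\in L^1(\pi)$. Integration by parts with a cutoff then yields
\begin{equation}\label{eq:ibp}
\E_\pi\langle\nabla U,\Phi\rangle=\E_\pi\operatorname{div}\Phi
\end{equation}
for every bounded $C^1$ vector field $\Phi$ with bounded divergence.

\paragraph{The identity.}
We treat both algorithms together, allowing any $n>0$ in~\eqref{eq:haz}. For Algorithm 1, take $\sigma=0$ and $V_j=U$, and omit all terms containing $\lambda_2$. Let
\[
S(h)=\exp\Big(-\int_0^h(\lambda_1+\lambda_2)\Big).
\]
The hazards are integrable at zero because $v(h)\sim2h$. Since $v$ is Lipschitz and vanishes at $h_0$, the integral of $\lambda_1$ diverges there, so $S(h_0-)=0$. For $\sigma=0$ we have $v=h(2-Lh)$ and $S=(1-Lh/2)^n$.

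Let $X\sim\pi$, $p\sim\gamma$ and the uniform index $j$ be independent. For $f\in C_c^\infty$, put
\[
Y_h=X-h\nabla V_j(X)+\sqrt{v(h)}\,p,\qquad F(h)=\E f(Y_h),\qquad e=\nabla V_j(X)-\nabla U(X).
\]
By dominated convergence, $F(0+)=\pi(f)$ and, on $(0,h_0)$,
\[
F'(h)=\E\big[-\langle\nabla U(X),\nabla f(Y_h)\rangle-\langle e,\nabla f(Y_h)\rangle+\tfrac12v'\Delta f(Y_h)\big].
\]
For fixed $p$ and $j$, apply~\eqref{eq:ibp} to $\nabla f(Y_h)$, viewed as a function of $X$. Its divergence is $\tr[(I-h\nabla^2V_j(X))\nabla^2f(Y_h)]$, which is bounded. Define $M$ and $Q$ at $X$ with $V_j$ in place of $U$. Using~\eqref{eq:ode}, we obtain
\[
-F'(h)=\E\Big[2Lh\,\tr\big(M\nabla^2f(Y_h)\big)+\frac\sigma2\sqrt{\frac vd}\,\Delta f(Y_h)+\langle e,\nabla f(Y_h)\rangle\Big].
\]
Conditionally on $(X,j)$, Gaussian integration by parts gives
\[
\E\nabla f(Y_h)=v^{-1/2}\,\E[f(Y_h)p],\qquad \E\nabla^2f(Y_h)=v^{-1}\E[f(Y_h)(pp^T-I)].
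\]
Therefore
\begin{align*}
-F'(h)&=\E\Big[f(Y_h)\Big(\frac{2Lh}{v}Q(p)+\frac{\sigma(|p|^2-d)}{2\sqrt{dv}}+\frac{\langle e,p\rangle}{\sqrt v}\Big)\Big]\\
&=\E\big[f(Y_h)\big(\lambda_1(w_1-1)+\lambda_2(w_2-1)\big)\big],
\end{align*}
where
\[
w_1=1+\frac2nQ(p),\qquad w_2=\frac{d+|p|^2}{2d}+\frac{\langle e,p\rangle}{\sigma\sqrt d}.
\]
Integrating $-(SF)'$ over $(0,h_0)$ gives
\begin{equation}\label{eq:general}
\pi(f)=\int_0^{h_0}S(h)\,\E\big[f(Y_h)(\lambda_1w_1+\lambda_2w_2)\big]\,dh .
\end{equation}
Both sides define finite signed measures, so this holds for all bounded measurable $f$. For $\sigma=0$ it is~\eqref{eq:key}.

\paragraph{The momentum laws.}
Clock $i$ rings first, at time $h$, with density $S(h)\lambda_i(h)$. It remains to show that the corresponding momentum has density $w_i$ relative to $\gamma$.

In rule (A), the vector $\rho\theta$ has density $|p|^2/d$. It is selected with probability $(2d/n)\theta^TM\theta\in[0,\frac12]$. The selected part thus has density $(2/n)p^TMp$ and mass $(2/n)\tr M$. The fresh Gaussian contributes the constant density $1-(2/n)\tr M$. The sum is $w_1$.

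For clock 2, the stated probability lies in $[0,1]$ because $2\sqrt d\,|q|\le d+|q|^2$. The resulting density is
\[
\frac{d+|p|^2}{2d}+\frac{\langle\nabla V_j-\nabla V_{j'},p\rangle}{\sigma\sqrt d},
\]
and its average over $j'$ is $w_2$. Thus~\eqref{eq:general} states that $\pi$ is invariant.

\paragraph{Ergodicity and mean step.}
From every point, each kernel has a strictly positive Lebesgue density, because $w_1\ge\frac12$. It is therefore irreducible, aperiodic and absolutely continuous with respect to $\pi$. An invariant kernel with these properties is Harris ergodic: it converges in total variation and obeys the law of large numbers from every starting point~\cite{tie}.

Finally, for $h\le c/(d(L+\sigma^2))$, equation~\eqref{eq:ode} gives $h\le v\le2h$. Hence $-\log S(h)\le4dLh+2\sigma\sqrt{dh}\le1$ when $n=4d$. This proves the bound on the mean step. \qed

\subsection{Rates: Theorem~\ref{th:rate}}

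\begin{lemma}\label{lem}
Let $w_\omega$ be the density of the momentum in Algorithm 1 relative to $\gamma$. Then $w_\omega$ is even, and
\[
w_\omega\ge\tfrac12,\qquad \int(w_\omega-1)^2d\gamma\le\frac{16d}{n^2},\qquad \int\Big|w_\omega-1-\frac2nQ_\omega\Big|\,d\gamma\le\eta_n .
\]
\end{lemma}

\begin{proof}
For rule (A), use $w_\omega=1+2Q_\omega/n$ and $\int Q_\omega^2\,d\gamma=2\tr M_\omega^2\le2d$.

For rule (B), we have $D=Q_\omega(p_1)-Q_\omega(p_2)$. By antisymmetry,
\[
w_\omega(p)=1+2\,\E[\mathrm{clip}(D/n)\mid p_1=p].
\]
This is even and at least $\frac12$. The second bound follows from $\E D^2\le4d$. Without clipping, the formula would give $1+2Q_\omega/n$, so the last integral is at most $\frac2n\E(|D|-n/4)_+$.

Put $\lambda=n/(32d)\le\frac18$. Then $\E e^{\lambda D}=\det(I-4\lambda^2M_\omega^2)^{-1/2}\le e^{4\lambda^2d}$. Using $y_+\le e^{\lambda y}/(e\lambda)$, the symmetry of $D$ and $n^2\ge49d$,
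\[
\frac2n\,\E(|D|-n/4)_+\le\frac{4}{en\lambda}\,e^{-\lambda n/4+4\lambda^2d}=\frac{128d}{en^2}\,e^{-n^2/(256d)}\le\eta_n .\qedhere
\]
\end{proof}

Write $K=K_n$. The lemma and~\eqref{eq:key} give $\TV(\pi K,\pi)\le\eta_n$, and hence
\begin{equation}\label{eq:drift}
\TV(\pi K^t,\pi)\le t\eta_n .
\end{equation}
Call a step $h$ \emph{typical} if $1/n\le Lh\le2/n$. Since $n\ge4$, this has probability $(1-\frac1{2n})^n-(1-\frac1n)^n\ge\frac16$. A typical step satisfies $Lh\le\frac12$ and $v(h)\ge1/(nL)$.

\paragraph{Part (a).}
Let $P_h(x,\cdot)=N(x-h\nabla U(x),v(h)I)$. For bounded $f$, put $\mathcal D=\int\Var_{K(x,\cdot)}(f)\,\pi(dx)$. By the lemma, $K\ge\frac12\E P_h$, where the expectation is over $h$. So some typical $h$ satisfies
\[
\int\Big(\Var_{P_h(x,\cdot)}(f)+\big(P_hf(x)-Kf(x)\big)^2\Big)\pi(dx)\le12\,\mathcal D .
\]
Differentiating the Gaussian density and applying Cauchy--Schwarz,
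\[
|\nabla P_hf(x)|^2\le\frac{(1+Lh)^2}{v(h)}\Var_{P_h(x,\cdot)}(f)\le4nL\,\Var_{P_h(x,\cdot)}(f).
\]
The Poincar\'e inequality now gives
\[
\Var_\pi(Kf)\le2\Var_\pi(P_hf)+2\|P_hf-Kf\|_{L^2(\pi)}^2\le96\,n\kappa\,\mathcal D .
\]
Since $\mathcal D=\Var_{\pi K}f-\Var_\pi(Kf)$, it follows that
\[
\Var_\pi(Kf)\le\Big(1-\frac1{100n\kappa}\Big)\Var_{\pi K}f .
\]
For $n\ge4d$ this is the claimed contraction, which extends to $L^2(\pi)$ by density.

In general, let $0\le f\le1$. Then $\Var_{\pi K}f\le\Var_\pi f+\eta_n$, and iteration gives $\Var_\pi(K^tf)\le e^{-t/(100n\kappa)}+t\eta_n$. Conclude with~\eqref{eq:drift} and the inequality $|(\mu-\pi)(K^tf)|^2\le\chi^2(\mu\|\pi)\Var_\pi(K^tf)$.

\paragraph{Part (b).}
We use reflection coupling and a concave distance with a jump at zero, as in~\cite{em}. Let $\varphi(0)=0$ and $\varphi(r)=1+\sqrt r$ for $r>0$. Two chains at the same point move together. For chains at $x\ne y$, put $r=\sqrt{nL}\,|x-y|$, and let $r'$ be the same quantity after one step.

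Use the same $h$ in both chains. In the units of $r$, the momentum is multiplied by $\sqrt\tau$, where $\tau=nLv(h)$. We have $\E\tau\le4$, and $\tau\ge1$ for typical steps. The gradient step brings the distance to some $r_1\le r$, because $0\preceq h\nabla^2U\preceq2I$. For typical steps, $r_1\le(1-\frac1{n\kappa})r$.

Write $w_x\gamma=\frac12\gamma+\frac12\nu_x$, where $\nu_x=(2w_x-1)\gamma$. A common fair coin chooses which component both chains use.

\emph{The non-Gaussian component.} Talagrand's inequality~\cite{tal} gives $W_2^2(\nu_x,\gamma)\le2\,\mathrm{KL}(\nu_x\|\gamma)\le2\chi^2(\nu_x\|\gamma)$. By the lemma, $W_2^2(\nu_x,\nu_y)\le a:=512d/n^2$. Couple the momenta optimally. Both are centered and independent of $h$, so $\E r'^2\le r^2+4a$. By Jensen's inequality,
\begin{equation}\label{eq:loss}
\E\varphi(r')\le1+(r^2+4a)^{1/4}\le\varphi(r)+\min\{(4a)^{1/4},\,ar^{-3/2}\}.
\end{equation}

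\emph{The Gaussian component.} Run two Brownian motions for time $\tau$, coupled by reflection until they meet. Their distance is the martingale $R_\tau=r_1+2B_\tau$, stopped at zero, where $B$ is a scalar Brownian motion. Since $\varphi$ is increasing and concave, $\E\varphi(R_\tau)$ increases with $r_1$ and decreases with $\tau$. We claim that, from any starting distance $b>0$,
\begin{equation}\label{eq:gain}
\E\varphi(R_1)\le\varphi(b)-c\min\{1,b^{-3/2}\}.
\end{equation}
For $b\le1$, absorption has probability at least $c$, and $\E\sqrt{R_1}\le\sqrt b$. For $b>1$, the identity $\E R_1=b$ gives
\[
\sqrt b-\E\sqrt{R_1}=\frac{\E(\sqrt{R_1}-\sqrt b)^2}{2\sqrt b}\ge cb^{-3/2},
\]
because $\Pb(R_1\ge b+1)\ge c$. This proves~\eqref{eq:gain}.

With probability at least $\frac1{12}$, the step is typical and the Gaussian component is chosen. In that case apply~\eqref{eq:gain} with $b=(1-\frac1{n\kappa})r$. For other steps with the Gaussian component, use $\E\varphi(r')\le\varphi(r)$. Together with~\eqref{eq:loss}, this gives
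\[
\E\varphi(r')\le\varphi(r)-\frac{\sqrt r}{24n\kappa}-c\min\{1,r^{-3/2}\}+\tfrac12\min\{(4a)^{1/4},\,ar^{-3/2}\}.
\]
If $n\ge C\sqrt d$, the last term is at most half the size of the preceding one. Considering $r\le1$ and $r>1$ separately, we get $\E\varphi(r')\le(1-\frac c{n\kappa})\varphi(r)$.

Start one chain at $\omega$ and the other at $Y\sim\pi$. Since $\varphi\ge1$ whenever the chains differ,
\[
\TV(K^t(\omega,\cdot),\pi K^t)\le e^{-ct/(n\kappa)}\big(1+(nL\,\E|\omega-Y|^2)^{1/4}\big).
\]
Strong convexity gives $(L/\kappa)\E|Y-\omega_*|^2\le\E\langle\nabla U(Y),Y-\omega_*\rangle=d$. Adding~\eqref{eq:drift} completes the proof. \qed

\subsection{Limits of Taylor Rules: Theorem~\ref{th:lower}}

\paragraph{Part (a).}
Fix a smooth radial function $b$ that equals one on $B(0,\frac14)$, vanishes outside $B(0,\frac12)$, and satisfies $\|\nabla^2b\|\le C$. For $z\in\R^d$, put
\[
U_z=U+cLr^2\,b((\cdot-z)/r),\qquad A_z=B(z,r/4).
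\]
For small $c$, the potential $U_z$ satisfies Assumption~\ref{as}. At points with $|x-z|>r/2$, both the density $e^{-U}$ and the kernel are unchanged. Invariance of $e^{-U_z}dx$ therefore gives
\[
\int_{|x-z|>r/2}K^U(x,A_z)\,e^{-U(x)}dx\le\int_{A_z}e^{-U_z}=e^{-cLr^2}\int_{A_z}e^{-U}.
\]
If $X'\in A_z$ and $|X'-X|>r$, then $|X-z|>r/2$. Hence
\[
\Pb(X'\in A_z,\ |X'-X|>r)\le e^{-cLr^2}\pi(A_z).
\]
Integrating over $z$ proves the tail bound.

For the Gaussian potential, the coordinate functions $\omega_j$ have mean zero and total variance $\kappa d/L$. They also satisfy
\[
\sum_j\langle\omega_j,(I-K^U)\omega_j\rangle_\pi=\tfrac12\E|X'-X|^2\le C/L .
\]
This gives the bound on the norm.

\paragraph{Part (b).}
We add a random field to a Gaussian potential. The target favors points where the field is high, and a Taylor rule cannot locate such points at a distance.

Let $a^2=8\log d$ and $r^2=C_1\sqrt d\log d$, with $C_1$ a large constant. For large $d$ we have $1\le r\le d$. Under a law $\Pb_0$, let $F$ be the centered Gaussian field with covariance $a^2e^{-|x-y|^2/(2r^2)}$. Around any fixed $x$ it has the expansion
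\begin{equation}\label{eq:series}
F(x+z)=a\,e^{-|z|^2/(2r^2)}\sum_{\alpha}\zeta_\alpha\frac{(z/r)^\alpha}{\sqrt{\alpha!}},
\end{equation}
with independent standard Gaussians $\zeta_\alpha$ indexed by multi-indices. The derivatives at $x$ up to order $k$ depend only on $\zeta_{\le k}=(\zeta_\alpha)_{|\alpha|\le k}$.

Let $\psi$ be a smooth cutoff with values in $[0,1]$, equal to one on $B(0,d)$ and zero outside $B(0,2d)$, with $|\nabla\psi|\le C/d$ and $\|\nabla^2\psi\|\le C/d^2$. Set $U_F=|x|^2/2-\psi F$.

For $j=0,1,2$, consider the Gaussian process $(r^j/a)\nabla^jF(x)[e_1,\dots,e_j]$, indexed by $x\in B(0,2d)$ and unit vectors $e_i$. Its variance is bounded, and its canonical metric is at most a constant times the Euclidean metric in $(x/r,e_1,\dots,e_j)$. Its covering numbers at scale $\epsilon\le1$ are therefore at most $(Cd/\epsilon)^{3d}$. Dudley's bound and the Borell--TIS inequality~\cite{at} show that all three processes are bounded by $C\sqrt{d\log d}$ with probability at least $1-e^{-d}$. On this event, denoted $\mathcal G$,
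\[
\|\nabla^2(\psi F)\|\le Ca\sqrt{d\log d}/r^2\le\tfrac12 ,
\]
so $U_F$ belongs to the stated class.

Now give $(F,X)$ the law $\Pb$ proportional to $e^{\psi(x)F(x)}\,\Pb_0(dF)\,\gamma(dx)$. It has four properties.
\begin{enumerate}
\item Given $F$, the point $X$ has law proportional to $e^{-U_F}$.
\item The density of the $F$-marginal has second moment at most $e^{2a^2}$ under $\Pb_0$. Hence $\Pb(\mathcal G^c)\le e^{a^2-d/2}\le1/d$.
\item The $X$-marginal is proportional to $e^{a^2\psi^2/2}\gamma$, and this weight is largest on $B(0,d)$. Hence $\Pb(|X|\ge d)\le\gamma(|x|\ge d)\le1/d$.
\item Given $X=x$ with $|x|<d$, the expansion~\eqref{eq:series} holds with the sole change that $\zeta_0\sim N(a,1)$.
\end{enumerate}
By the last two properties, $\Pb(F(X)<a^2/2)\le1/d+e^{-a^2/8}=2/d$. Draw $X'$ from the rule, extended arbitrarily to derivative values that do not occur in the class. The hypothesis and the first two properties give
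\begin{equation}\label{eq:high}
\Pb(F(X')<a^2/2)\le4/d .
\end{equation}

Suppose $|X|<d$, and condition on $X$, $\zeta_{\le k}$ and $X'$. The remaining coefficients are still independent standard Gaussians, so $F(X')$ is Gaussian with some mean $\mu$. Put $\lambda=|X'-X|^2/r^2$. Cauchy--Schwarz in~\eqref{eq:series} gives
\[
|\mu|\le a|\zeta_{\le k}|\Big(e^{-\lambda}\sum_{j\le k}\frac{\lambda^j}{j!}\Big)^{1/2}\le a|\zeta_{\le k}|\,2^{k/2}e^{-\lambda/4}.
\]
By Markov's inequality, $|\zeta_{\le k}|^2\le d((d+1)^k+a^2)$ except with probability $1/d$. When this holds and $\lambda\ge C(k+1)\log d$, we have $|\mu|<a^2/2$. Then $F(X')<a^2/2$ with conditional probability at least $\frac12$. Comparing with~\eqref{eq:high},
\[
\Pb\big(|X'-X|^2\ge C(k+1)r^2\log d\big)\le10/d .
\]
Since $\Pb(\mathcal G)\ge\frac12$, the conditional probability is at most $20/d$ for some $F\in\mathcal G$. \qed

\subsection{Consensus and Ergodicity on the Network: Theorem~\ref{th:net}}

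In this proof $A$ denotes finite constants that may depend on the problem and the initial points, but not on $t$. Bars denote averages over agents. We have $\beta^{k_t}\le b_t:=(t+2)^{-2}$. Put
\[
e_t^2=\sum_i|\omega_i^t-\bar\omega^t|^2,\qquad y_t^2=\sum_i|g_i^t-\bar g^t|^2,\qquad \Gamma_t=|\nabla U(\bar\omega^t)| .
\]
Let $N_t=\rho+|\xi|$ at iteration $t$. It is independent of the past and has all moments. By induction, all the iterates have finite second moments.

\paragraph{Consensus.}
Mixing preserves averages, so $\bar g^t=\sum_i\nabla U_i(\omega_i^t)$ and $|\bar g^t-\nabla U(\bar\omega^t)|\le Ae_t$. The quantities $h$ and $v(h)$ are bounded. The update and the Lipschitz continuity of the local gradients therefore give
\begin{equation}\label{eq:cons}
e_{t+1}\le Ab_t(e_t+y_t+N_t),\qquad y_{t+1}\le Ab_t(e_t+y_t+\Gamma_t+N_t).
\end{equation}
Also $\bar\omega^{t+1}=\bar\omega^t-h\nabla U(\bar\omega^t)+R$, with $|R|\le A(e_t+N_t)$. Since $|1-Lh|\le1$, smoothness gives
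\[
U(\bar\omega^{t+1})\le U(\bar\omega^t)-\tfrac12v(h)\Gamma_t^2+\Gamma_t|R|+\tfrac L2|R|^2 .
\]
The step $h$ is independent of $\Gamma_t$. Taking expectations and using Young's inequality,
\[
\E U(\bar\omega^{t+1})\le\E U(\bar\omega^t)-\tfrac14(\E v)\,\E\Gamma_t^2+A(1+\E e_t^2).
\]
Let $z_t=\E(e_t^2+y_t^2)$. Since $U$ is bounded below, summation gives $\E\Gamma_t^2\le A(t+1)(1+\max_{s\le t}z_s)$. Substituting in~\eqref{eq:cons},
\[
z_{t+1}\le A(t+2)^{-3}\big(1+\max_{s\le t}z_s\big).
\]
Thus $z_t$ is bounded, and then $z_t\le A(t+1)^{-3}$. In particular $\sum_t\E e_t<\infty$, so $e_t\to0$ almost surely.

\paragraph{Comparison with the exact chain.}
Condition on the past before iteration $t$. The local Hessians are bounded and Lipschitz, so
\[
|\aleph_i^t-\theta^T\nabla^2U(\bar\omega^t)\theta|\le A(e_t+b_t).
\]
Except with probability $A(e_t+b_t)$, all agents therefore choose the momentum that rule (A) chooses at $\bar\omega^t$. On this event the average makes the exact step, with the momentum translated by
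\[
\frac{h}{\sqrt{v(h)}}\big(\nabla U(\bar\omega^t)-\bar g^t\big).
\]
Given $h$, this translation is deterministic. The Lebesgue density of $(1+Q_\omega/(2d))\gamma$ has a gradient bounded in $L^1$ uniformly in $\omega$, and $\E[h/\sqrt{v(h)}]<\infty$. The translation thus changes the law by at most $Ae_t$ in total variation.

Hence the conditional law of $\bar\omega^{t+1}$ is within $A(e_t+b_t)$ of $K_{4d}(\bar\omega^t,\cdot)$. Successive maximal couplings from time $s$ onward fail with probability at most
\[
A\sum_{t\ge s}(\E e_t+b_t)\le A/\sqrt s .
\]
This is the claim about trajectories. Apply Theorem~\ref{th:exact} to the coupled chain, and let first $t$ and then $s$ tend to infinity. This gives convergence in total variation and the law of large numbers for $\bar\omega^t$. Since $e_t\to0$ almost surely, the latter passes to each agent for bounded Lipschitz $f$. \qed

\end{document}
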